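# A Sharp Threshold for the Loss of Rounding in k-Submodular Maximization with Added Knapsack and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a down-closed constraint $\gamma$-roundable if, for every nonnegative monotone submodular function, every point of its relaxation can be rounded to a feasible set that keeps a $\gamma$ fraction of the multilinear value. We determine when this property alone bounds the loss of rounding after $p$ matroids and $d$ knapsacks are added, assuming that single elements are feasible. It does so if and only if $\gamma>\frac{p}{p+1}$. When $\delta=(p+1)\gamma-p$ is positive, a black-box reduction rounds the intersection with ratio $\min\{\frac{\delta^2}{16(p+\delta)},\frac{\delta}{8d}\}$ for every nonnegative monotone $k$-submodular function. A quarter of this ratio holds without monotonicity when $k\ge2$. Conversely, for every $p\ge1$ and $0<\delta\le\frac14$, we construct a constraint for which the ratio is at most $16\delta$, even with partition matroids and a coverage function.

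**Keywords:** $k$-submodularity · Knapsack constraint · Matroid constraint · Multilinear extension · Integrality gap

## 1 Introduction

Let $G$ be a set of $n$ elements, and let $(k+1)^G$ consist of the tuples $\boldsymbol x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $G$. The elements of $X_i$ are said to have label $i$. A function $f:(k+1)^G\to\mathbb R$ is $k$-submodular [9] if all $\boldsymbol x,\boldsymbol x'$ satisfy

$$f(\boldsymbol x)+f(\boldsymbol x')\ge f(\boldsymbol x\sqcup\boldsymbol x')+f(\boldsymbol x\sqcap\boldsymbol x').$$

Here $\sqcap$ is the coordinatewise intersection, and $\sqcup$ is the coordinatewise union with every element that receives two labels removed. The case $k=1$ is ordinary submodularity.

Monotone submodular maximization has a $(1-1/e)$-approximation under a knapsack [19] and under a matroid [2]. The matroid algorithm optimizes the multilinear extension and then rounds without loss. Rounding also gives $1-1/e-\varepsilon$ for a fixed number of knapsacks [14], even together with a matroid [3]. Sarpatwar et al. [18] gave a combinatorial algorithm for a knapsack and a matroid.

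For $k$-submodular functions, the unconstrained problem was studied in [10, 21] and the monotone matroid problem in [17]. Zhou et al. [23] developed the multilinear approach, and recent work improves the non-monotone ratios for a matroid or for knapsacks [1, 5, 6, 20]. Yu, Li, Zhou and Liu [22] treated a knapsack and a matroid together by greedy local search. They single out the loss of rounding as the obstacle to combining constraints that are each well understood.

We study this obstacle in general. *If a constraint can be rounded with bounded loss, is the same true after knapsacks and matroids are added to it?*

The closest earlier result is due to Chekuri, Vondrák and Zenklusen [4], who show that monotone contention resolution schemes compose under intersection. Their hypothesis concerns the method of rounding: the output must be a subset of an independent sample. Kulik, Shachnai and Tamir [13] add a budget to an arbitrary down-closed constraint, given an approximation algorithm for the Lagrangian problem. We assume only a rounding ratio $\gamma$. To our knowledge, no composition theorem was known under this hypothesis. Our contributions are the following.

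- Suppose that $\delta=(p+1)\gamma-p>0$ and that single elements are feasible. We round the intersection with $p$ matroids and $d$ knapsacks with ratio $\min\{\frac{\delta^2}{16(p+\delta)},\frac{\delta}{8d}\}$ for nonnegative monotone $k$-submodular functions. For $k\ge2$, dropping monotonicity costs a factor of 4 (Theorem 1). Up to an arbitrarily small further loss, the reduction is efficient when the relaxation is down-closed and solvable and the given rounding is efficient (Theorem 2).
- For $p\ge1$ and $0<\delta\le\frac14$, the ratio can be at most $16\delta$ (Theorem 3). Hence the condition $\gamma>p/(p+1)$ is necessary as well as sufficient. Every positive rounding ratio survives a knapsack, whereas exactly the ratios above $1/2$ are guaranteed to survive a knapsack and a matroid.
- If the added constraint is only known to be roundable, no threshold below 1 suffices. Two $(1-\varepsilon)$-roundable constraints can have an intersection with ratio at most $\varepsilon$ (Corollary 2).

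Section 2 gives the definitions and the algorithm. Section 3 analyzes the algorithm above the threshold, and Sect. 4 proves that the threshold is sharp.

## 2 Preliminaries

### 2.1 k-Submodular Function

Write $U(\boldsymbol x)=\bigcup_iX_i$. For $v\notin U(\boldsymbol x)$, let $f_{\boldsymbol x}((v,i))$ be the gain from adding $v$ with label $i$. Throughout, $f$ is nonnegative. It is monotone if all these gains are nonnegative.

**Lemma 1** [21]**.** *A function is $k$-submodular if and only if it is orthant submodular, meaning that $f_{\boldsymbol x}((v,i))$ does not increase when other labeled elements are added to $\boldsymbol x$, and pairwise monotone, meaning that $f_{\boldsymbol x}((v,i))+f_{\boldsymbol x}((v,j))\ge0$ for $i\ne j$.*

A *polymatroid function* is a monotone submodular function $g:2^G\to\mathbb R$ with $g(\emptyset)=0$. Put $g(S\mid T)=g(S\cup T)-g(T)$, and write $a(S)=\sum_{v\in S}a_v$ for a vector $a$. For $y\in[0,1]^G$, the random set $R(y)$ contains each $v$ independently with probability $y_v$. The multilinear extension is $\hat g(y)=\mathbb E\,g(R(y))$. We fix an order on $G$ and write $S_{<v}$ for the elements of $S$ that precede $v$.

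**Lemma 2.** *Let $g$ be a polymatroid function.*

1. *The extension $\hat g$ is nondecreasing, and $\hat g(y)=\sum_vy_v\,\mathbb E\,g(v\mid R(y)_{<v})$.*
2. *If a random set $T\subseteq S$ contains each element of $S$ with probability at least $t$, then $\mathbb E\,g(T)\ge t\,g(S)$. In particular, $\hat g(ty)\ge t\hat g(y)$ for $t\in[0,1]$.*
3. *For $a\in\mathbb R_+^G$, the function $S\mapsto\min_{T\subseteq S}\{g(T)+a(S\setminus T)\}$ is a polymatroid function.*

These facts are standard. The first two follow from monotonicity and from $g(T)=\sum_{v\in T}g(v\mid T_{<v})\ge\sum_{v\in T}g(v\mid S_{<v})$. The third is due to Edmonds [7].

A *fractional solution* is a matrix $z\in\mathbb R_+^{G\times[k]}$ whose *mass vector* $y_v=\sum_iz_{v,i}$ lies in $[0,1]^G$. Its value $F(z)$ is the expectation of $f$ when each $v$ independently takes label $i$ with probability $z_{v,i}$ and is otherwise unselected.

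The next lemma removes the labels. Its factor $1/4$ is the bound of Ward and Živný [21] for a random choice between two labels, and we include a short proof.

**Lemma 3.** *Let $z$ have mass vector $y$, and suppose that $f$ is monotone or $k\ge2$. There is a random labeling $\lambda:G\to[k]$, with independent coordinates, such that $g(S)=\mathbb Ef(\lambda|_S)-f(\emptyset)$ is a polymatroid function. Moreover, $f(\emptyset)+\hat g(y)$ equals $F(z)$ in the monotone case and is at least $F(z)/4$ in the other.*

*Proof.* Let $\lambda_0(v)=i$ with probability $z_{v,i}/y_v$, choosing arbitrarily if $y_v=0$. For any random labeling, $g$ is submodular by Lemma 1. If $f$ is monotone, take $\lambda=\lambda_0$.

Otherwise let $\lambda_1(v)$ be the cyclic successor of $\lambda_0(v)$ in $[k]$, and choose $\lambda(v)$ from these two labels by a fair coin. Pairwise monotonicity makes $g$ monotone.

Condition on $\lambda_0$ and $R(y)$. Let $\phi(s,t)$ be the expectation of $f$ when each element of $R(y)$ takes its $\lambda_0$-label with probability $s$, takes its $\lambda_1$-label with probability $t$, and is otherwise unselected. Pairwise monotonicity gives $\phi_s+\phi_t\ge0$. The function $\phi$ is nonnegative and, by orthant submodularity, concave in $s$. Hence $s\phi_s\le\phi$, and

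$$\frac{d}{ds}\phi(s,1-s)=\phi_s-\phi_t\le\frac2s\,\phi(s,1-s).$$

Thus $\phi(s,1-s)/s^2$ is nonincreasing, so $\phi(\frac12,\frac12)\ge\frac14\phi(1,0)$. Taking expectations finishes the proof. ∎

### 2.2 Rounding with Added Knapsack and Matroid Constraints

An independence system is a nonempty family $\mathcal F\subseteq2^G$ closed under taking subsets. A *relaxation* of $\mathcal F$ is a polytope $P\subseteq[0,1]^G$ that contains $\mathbf 1_S$ for all $S\in\mathcal F$.

**Definition 1.** *For $\gamma\in(0,1]$, the pair $(\mathcal F,P)$ is $\gamma$-roundable if*

$$\max_{S\in\mathcal F}g(S)\ge\gamma\,\hat g(y)$$

*for every $y\in P$ and every polymatroid function $g$. If no relaxation is named, we take $P=\operatorname{conv}\mathcal F$, the convex hull of the vectors $\mathbf 1_S$.*

We add matroids $(G,\mathcal L_1),\dots,(G,\mathcal L_p)$ and knapsacks with weights $w^1,\dots,w^d\in\mathbb R_+^G$ and budgets $B_1,\dots,B_d>0$. Either $p$ or $d$ may be zero. The problem is

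$$\max\Big\{f(\boldsymbol x)\ \Big|\ U(\boldsymbol x)\in\mathcal F\cap\mathcal L_1\cap\dots\cap\mathcal L_p,\ \ w^j(U(\boldsymbol x))\le B_j\ \ \forall j\in[d]\Big\}.\tag{1}$$

We assume that every single element is feasible. A fractional solution is *feasible* if its mass vector $y$ lies in $P$ and in the $p$ matroid polytopes, and $w^j\cdot y\le B_j$ for all $j$.

We recall some results on contention resolution. A $(\theta,c)$-balanced scheme for $(\mathcal F,P)$ maps $R(y)$, for each $y\in\theta P$, to a random subset that belongs to $\mathcal F$. Conditioned on being sampled, each element must be kept with probability at least $c$. The scheme is monotone if enlarging the sample never increases the probability that a given sampled element is kept.

**Lemma 4** [4, Theorems 1.3 and 1.4, Lemma 1.6]**.** *Every matroid has a monotone $(\theta,(1-e^{-\theta})/\theta)$-balanced scheme for $\theta\in(0,1]$. For a polymatroid function $g$, the output of a monotone $(\theta,c)$-balanced scheme on $R(y)$ has expected value at least $c\,\hat g(y)$. Monotone $(\theta,c_i)$-balanced schemes combine into a monotone $(\theta,\prod_ic_i)$-balanced scheme for the intersection.*

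### 2.3 Algorithm

The algorithm assigns a weight $a_v$ to each element. It then builds $p+1$ polymatroid functions, one for the objective and one for each matroid. Each measures how much of the weight of a set is usable. We round their sum while bounding the total weight of the result. If the average usable fraction exceeds $p/(p+1)$, then some weight is usable for all $p+1$ purposes at once.

Put

$$\delta=(p+1)\gamma-p,\qquad \theta=\frac{\delta}{4(p+\delta)},\qquad \kappa=\frac{\delta}{4d},\qquad w=\sum_{j=1}^d\frac{w^j}{B_j},$$

with $\kappa=0$ if $d=0$. The algorithm requires $\delta>0$.

**Algorithm 1.** Black-Box Rounding

**Require:** An instance of (1) with $(\mathcal F,P)$ $\gamma$-roundable, and a feasible fractional solution $z$ with mass vector $y$
**Ensure:** A feasible solution of (1)

1. Let $g$ be the function of Lemma 3. Set $a_v=\mathbb E\,g(v\mid R((1-\theta)y)_{<v})$ and $A=a\cdot y$.
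2. Define $h(S)=\min_{T\subseteq S}\{g(T)+a(S\setminus T)\}$ and $r_i(S)=\max\{a(I):I\subseteq S,\ I\in\mathcal L_i\}$.
3. Set $H=h+\sum_{i=1}^pr_i$ and $b=pa+\kappa Aw$.
4. Let $y'$ maximize $\sum_{v:y_v>0}b_vy_v\ln y'_v$ over $\theta y+(1-\theta)P$. Set $\pi_v=\theta y_v/y'_v$, with $\pi_v=0$ if $y_v=0$.
5. Round $y'$ to a set $S\in\mathcal F$ for the function $H_\pi(S)=\mathbb E\,H(S\cap R(\pi))$. Draw $T=S\cap R(\pi)$.
6. For each $i$, choose $I_i\subseteq T$ attaining $r_i(T)$. Set $I=T\cap I_1\cap\dots\cap I_p$.
7. Split $I$ into singletons. While two parts have total $w$-weight at most 1, merge them.
8. Return a part with the largest $g$-value, labeled as in Lemma 3. Return $\emptyset$ if $I$ is empty.

## 3 Analysis for Rounding Ratios above the Threshold

We first show that each summand of $H$ is almost additive on a sparse independent sample.

**Lemma 5.** *We have $A\ge\hat g(y)$ and $\hat H(\theta y)\ge(p+1)\theta(1-\theta)A$.*

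*Proof.* By Lemma 2, $(1-\theta)A=\hat g((1-\theta)y)$, and therefore

$$(1-\theta)A\le\hat g(y)\le A.\tag{2}$$

Let $R'=R((1-\theta)y)$. For a set $S$ and $v\in S$, put $\ell_v=\mathbb E_{R'}\,g(v\mid(S\cup R')_{<v})$. Submodularity gives $\ell_v\le a_v$. It also gives $\ell(T)\le\sum_{v\in T}g(v\mid T_{<v})=g(T)$ for every $T\subseteq S$. Hence $h(S)\ge\ell(S)$.

Now draw $S=R(\theta y)$ independently of $R'$. The union $S\cup R'$ contains each element $v$ independently with probability at most $y_v$. Thus

$$\hat h(\theta y)\ge\sum_v\theta y_v\,\mathbb E\,g(v\mid R(y)_{<v})=\theta\hat g(y)\ge\theta(1-\theta)A.$$

For each matroid, Lemma 4 gives $\hat r_i(\theta y)\ge(1-e^{-\theta})A\ge\theta(1-\theta)A$. Adding these $p+1$ bounds proves the claim. ∎

**Lemma 6.** *For every $T\subseteq G$, the set $I$ of line 6 satisfies $g(I)\ge H(T)-p\,a(T)$.*

*Proof.* We have $h\le g$, and every marginal gain of $v$ under $h$ is at most $a_v$. Therefore

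$$g(I)\ge h(T)-a(T\setminus I)\ge h(T)-\sum_{i=1}^p\big(a(T)-r_i(T)\big)=H(T)-p\,a(T).\qquad∎$$

To use Lemma 6 we must bound $a(T)$, although Definition 1 says nothing about the weight of the rounded set. Line 4 solves this problem by moving to a proportionally fair point in the sense of Kelly [12]. After thinning at that point, *every* member of $\mathcal F$ has small expected cost.

**Lemma 7.** *For every polymatroid function $H$ and every $b\in\mathbb R_+^G$, lines 4 and 5 produce a random $T\in\mathcal F$ with*

$$\mathbb E[H(T)-b(T)]\ge\gamma\hat H(\theta y)-\frac{\theta}{1-\theta}\,b\cdot y.$$

*Proof.* We have $y'\in P$ by convexity. Also $y'\ge\theta y$, so $\pi\in[0,1]^G$. The function $H_\pi$ is a polymatroid function, and $\pi_vy'_v=\theta y_v$ gives $\hat H_\pi(y')=\hat H(\theta y)$. The rounding therefore achieves $\mathbb E\,H(T)\ge\gamma\hat H(\theta y)$.

For any $S\in\mathcal F$, the point $\theta y+(1-\theta)\mathbf 1_S$ is a candidate in line 4. First-order optimality of $y'$ gives

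$$\sum_{v:y_v>0}b_vy_v\,\frac{\theta y_v+(1-\theta)\mathbf 1_S(v)}{y'_v}\le b\cdot y.\tag{3}$$

Dropping the terms $\theta y_v$ from the numerators yields $\sum_{v\in S}b_v\pi_v\le\frac{\theta}{1-\theta}b\cdot y$. The left side is the expectation of $b(T)$ given $S$. ∎

**Theorem 1.** *Let $(\mathcal F,P)$ be $\gamma$-roundable with $\delta=(p+1)\gamma-p>0$, and let every single element be feasible for (1). Put*

$$c=\min\Big\{\frac{\delta^2}{16(p+\delta)},\ \frac{\delta}{8d}\Big\},$$

*omitting the second term if $d=0$. If $f$ is nonnegative, monotone and $k$-submodular, then for every feasible fractional solution $z$ there is a feasible solution $\boldsymbol x$ with $f(\boldsymbol x)\ge cF(z)$. For $k\ge2$, the bound $cF(z)/4$ holds without monotonicity.*

*Proof.* The function $H$ of line 3 is a polymatroid function, by Lemma 2 and the submodularity of weighted matroid rank. Put $q=p+\delta=(p+1)\gamma$, so that $q\theta=\delta/4$. Since $w\cdot y\le d$,

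$$b\cdot y\le(p+\delta/4)A=q(1-3\theta)A.$$

Combine Lemmas 5 and 7, and use $\frac{1-3\theta}{1-\theta}\le1-2\theta$. This gives

$$\mathbb E[H(T)-b(T)]\ge q\theta A\Big(1-\theta-\frac{1-3\theta}{1-\theta}\Big)\ge q\theta^2A=\frac{\delta^2A}{16(p+\delta)}.\tag{4}$$

Fix an outcome $T$ that attains this bound. The set $I$ belongs to $\mathcal F$ and to all the matroids, and Lemma 6 gives

$$g(I)\ge\frac{\delta^2A}{16(p+\delta)}+\kappa A\,w(I).\tag{5}$$

Every part in line 7 is a singleton or has $w$-weight at most 1, so it is feasible. Let $m$ be the number of parts.

**Case 1:** $m\le1$. Then $I$ is feasible, and $g(I)\ge cA$ by (5).

**Case 2:** $m\ge2$. Any two parts have total $w$-weight greater than 1, so $d\ge1$ and $w(I)>m/2$. By subadditivity and (5), the best part has value at least $g(I)/m\ge\kappa A/2\ge cA$.

In either case, some labeling of a feasible set has $f$-value at least $f(\emptyset)+cA\ge c(f(\emptyset)+\hat g(y))$. Lemma 3 completes the proof. ∎

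**Theorem 2.** *In the setting of Theorem 1, let $f$ and the matroids be given by oracles. Suppose that $P$ is down-closed and admits polynomial-time linear optimization. Suppose also that a polynomial-time algorithm always returns a member of $\mathcal F$ and attains the ratio of Definition 1 in expectation, given a value oracle for $g$. Then, for any $\zeta\in(0,1)$, a randomized algorithm attains $1-\zeta$ times the bounds of Theorem 1 in expectation, in time polynomial in the input size, $1/\delta$ and $1/\zeta$.*

*Proof.* Let $M=\max_{v,i}f_\emptyset((v,i))$. All marginal gains of $f$ lie in $[-M,M]$, by Lemma 1 or by monotonicity. We also try the best single labeled element, so we may assume $\hat g(y)\ge M>0$. Let $\xi$ be a sufficiently small inverse polynomial. We approximate four steps.

1. Replace $g$ by its average over polynomially many sampled labelings. By Hoeffding's inequality and a union bound, with probability $1-\xi$ the error is at most $\xi M$ on all $2^n$ sets. The average is submodular, and adding $2\xi M|S|$ then makes it monotone. In line 8, use the best sampled labeling.
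2. Set the coordinates $y_v<\xi$ to zero, and estimate each $a_v$ to within $\xi M$ by sampling. This changes each of $\hat g(y)$, $A$, $h$ and $r_i$ by $O(n\xi M)$. Lemma 6 holds for arbitrary nonnegative weights.
3. The objective in line 4 now has a diagonal Hessian with entries at most $b_v/(\theta^2\xi)$ in absolute value. The Frank–Wolfe method reaches duality gap $\eta$ in $O(C/\eta)$ linear optimizations, where $C$ bounds the Hessian norm times the squared diameter [11]. Hence we obtain (3) up to $\xi M$ in polynomial time.
4. Replace $H_\pi$ by its average over polynomially many samples of $R(\pi)$. This is a polymatroid function, and with probability $1-\xi$ it is everywhere within $\xi M$ of $H_\pi$. We evaluate $h$ by submodular minimization [8] and $r_i$ greedily.

The resulting additive errors are at most $\xi M$ times a polynomial independent of $\xi$. The right side of (4) is at least $M$ divided by a polynomial, while $H(T)-b(T)$ is always at most $M$ times a polynomial. Polynomially many repetitions of line 5 therefore find, with probability $1-\xi$, a set $T$ that attains $1-\zeta/2$ times the bound in (4). The rest of the proof of Theorem 1 applies, and for small $\xi$ the remaining errors cost at most a further $\zeta/2$. ∎

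## 4 Analysis for Sharpness of the Threshold

Our example is a budget with volume discounts. Each element can be bought from $p+1$ suppliers, and a supplier charges a slightly lower unit price in return for a much higher fixed fee. Large feasible sets must then concentrate on few suppliers, which partition matroids can forbid. The main task is to show that every point of the convex hull can nevertheless be rounded.

Fix $p\ge1$, $s=p+1$, $\alpha\in(0,\frac12]$ and $\varepsilon\in(0,\frac14]$. Let $J$ be the least integer with $(1+\varepsilon)^{-J}\le\varepsilon\alpha$. Put $\varphi_J=\lceil1/\alpha\rceil$, and for $j=J-1,\dots,0$ put

$$\rho_j=\frac{\varepsilon}{2sJ\varphi_{j+1}},\qquad \beta_j=\frac{\varepsilon}{J}(\varepsilon\rho_j)^s,\qquad \varphi_j=\Big\lceil\frac{s\varphi_{j+1}}{\varepsilon\beta_j}\Big\rceil.\tag{6}$$

Set $\Delta=\varphi_0$ and $K=\varphi_0+(1+\varepsilon)^J\Delta$. Let $N$ be a prime, sufficiently large in terms of these parameters.

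The ground set is $G=\mathbb Z_N\times\{0,\dots,\Delta-1\}$. The *suppliers* are the pairs $(l,m)\in\{0,\dots,p\}\times\mathbb Z_N$, and $l$ is called the *class*. Supplier $(l,m)$ offers element $(v_1,v_2)$ if $v_1+lv_2\equiv m\pmod N$. Each supplier offers $\Delta$ elements, and each element has one supplier in every class. Since $N$ is prime, two distinct suppliers have at most one element in common.

An *order* consists of a supplier, a level $j\in\{0,\dots,J\}$, and a set $Q$ of elements offered by that supplier. It costs $\varphi_j+(1+\varepsilon)^j|Q|$, which is at most $K$. Let $\mathcal F$ consist of the sets that can be covered by orders of total cost at most $N$ together with at most $\alpha N$ further elements, called *free*.

The next lemma replaces an independent sample by a union of orders from few suppliers. It buys about $(p+1)/p$ times as many elements and loses almost nothing for any polymatroid function. Its averaging step adapts the idea that conditioning on a random set of variables reduces their correlations [15, 16].

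**Lemma 8.** *Let $0<\beta\le\rho\le\frac12$ and $\mu\in[0,\beta]^G$. Define the following random sets, making all choices independently.*

- *$Z_\tau$ contains each element $v$ with probability $1-e^{-\tau\mu_v}$.*
- *For each supplier $u$, the set $Q_u$ contains each element $v$ offered by $u$ with probability $\mu_v/(p\rho)$.*
- *$C_t$ contains each supplier with probability $t$.*

*Write $Q(C)=\bigcup_{u\in C}Q_u$. Then every polymatroid function $g$ satisfies*

$$\mathbb E\,g(Z_1)\le\big(1+\beta(\varepsilon\rho)^{-s}\big)\,\mathbb E\,g\big(Q(C_{(1+2\varepsilon)\rho})\big).$$

*Proof.* Put $W=Z_\tau\cup Q(C_t)$ and $\Phi(\tau,t)=\mathbb E\,g(W)$. Given $Z_\tau$ and the sets $Q_u$, the function $\psi(C)=g(Z_\tau\cup Q(C))$ is monotone and submodular on sets of suppliers. For $u\ne u'$, define

$$\Gamma(u,u'\mid C)=\psi(u\mid C)-\psi(u\mid C\cup\{u'\})\ge0.$$

This quantity vanishes if $C$ contains $u$ or $u'$. Differentiating the product distributions gives

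$$\Phi_\tau=\sum_v\mu_v\,\mathbb E\,g(v\mid W),\qquad \Phi_t=\sum_u\mathbb E\,\psi(u\mid C_t\setminus\{u\}),$$

$$-\Phi_{tt}=\sum_{u\ne u'}\mathbb E\,\Gamma(u,u'\mid C_t\setminus\{u,u'\})\ge\sum_{u\ne u'}\mathbb E\,\Gamma(u,u'\mid C_t).\tag{7}$$

In particular, $\Phi_t$ is nonnegative. By submodularity it is nonincreasing in both variables.

We first bound $\Phi_t$ from below. Fix $u$ and put $W'=Z_\tau\cup Q(C_t\setminus\{u\})$. Then

$$g(Q_u\mid W')\ge\sum_{v\in Q_u}g\big(v\mid W'\cup(Q_u\setminus\{v\})\big).$$

The event $v\in Q_u$ is independent of the set $W'\cup(Q_u\setminus\{v\})$, and this set is contained in $W\cup Q_u$. Summing over suppliers, we get

$$p\rho\,\Phi_t\ge\sum_v\mu_v\sum_{u\text{ offers }v}\mathbb E\,g(v\mid W\cup Q_u).\tag{8}$$

Next fix $v$, with suppliers $u_0,\dots,u_p$, and write $g'=g(\cdot\mid W)$. We have the identity

$$g'(v\mid Q_{u_l})=g'(v)+g'(Q_{u_l}\mid v)-g'(Q_{u_l}).$$

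Subadditivity and monotonicity give $\sum_lg'(Q_{u_l}\mid v)\ge g'(\bigcup_lQ_{u_l})-g'(v)$. Hence

$$\sum_{l=0}^pg'(v\mid Q_{u_l})\ge p\,g'(v)-D_v,\qquad\text{where}\quad D_v=\sum_{l=0}^pg'(Q_{u_l})-g'\Big(\bigcup_{l=0}^pQ_{u_l}\Big).\tag{9}$$

Telescoping twice expresses the error as

$$D_v=\sum_{0\le i<l\le p}\Gamma\big(u_l,u_i\mid C_t\cup\{u_0,\dots,u_{i-1}\}\big).$$

The set $C_t\cup\{u_0,\dots,u_{i-1}\}$ has the law of $C_t$ conditioned on an event of probability $t^i\ge t^{p-1}$. Since $\Gamma\ge0$,

$$\mathbb ED_v\le t^{1-p}\sum_{i<l}\mathbb E\,\Gamma(u_l,u_i\mid C_t).$$

Each pair of suppliers occurs for at most one element $v$. Thus (7) gives $\sum_v\mu_v\mathbb ED_v\le\beta t^{1-p}(-\Phi_{tt})$. Combining this with (8) and (9), and using $p\ge1$, we obtain

$$\Phi_\tau-\rho\,\Phi_t\le\beta t^{1-p}(-\Phi_{tt}).\tag{10}$$

Put $\eta=\varepsilon\rho$ and take $t_0\in[\eta,2\eta]$. Integrate (10) along $(\tau,t)=(1-\sigma,t_0+\rho\sigma)$ for $\sigma\in[0,1]$. As $\Phi$ is nondecreasing in both variables,

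$$\Phi(1,0)\le\Phi(0,\rho+2\eta)+\beta\eta^{1-p}\int_0^1-\Phi_{tt}(1-\sigma,t_0+\rho\sigma)\,d\sigma.$$

Finally, average over $t_0\in[\eta,2\eta]$. For each $\sigma$, the average of the integrand is at most

$$\frac{\Phi_t(1-\sigma,\eta+\rho\sigma)}{\eta}\le\frac{\Phi_t(0,\eta)}{\eta}\le\frac{\Phi(0,\eta)}{\eta^2}.$$

The last step uses the concavity of $\Phi(0,\cdot)$ and $\Phi(0,0)=0$. Therefore $\Phi(1,0)\le(1+\beta\eta^{-p-1})\Phi(0,\rho+2\eta)$, as claimed. ∎

We now round an arbitrary point of $\operatorname{conv}\mathcal F$ by moving purchases up one level. Unit prices rise only by the factor $1+\varepsilon$, while fees fall enough to pay for the new orders.

**Lemma 9.** *Put $\omega=\alpha/(2p)$ and $\Lambda=2\varepsilon+(1+\varepsilon)(1+2\varepsilon)(1-\omega)s/p$. For sufficiently large $N$, the system $\mathcal F$ is $\gamma$-roundable with*

$$\gamma=\frac{(1-\varepsilon)e^{-\varepsilon}}{\Lambda+\varepsilon}.$$

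*Proof.* Fix $y\in\operatorname{conv}\mathcal F$ and a polymatroid function $g$, and put $\mathrm{OPT}=\max_{S\in\mathcal F}g(S)$.

**Step 1: Decomposing $y$.** Write $y$ as the marginal vector of a random member of $\mathcal F$. Fix a valid cover for each outcome, and either attribute each of its elements to one order or count it as free. Let $y_v^j$ be the probability that $v$ is attributed to level $j$, and $y_v^{\rm fr}$ the probability that it is free. Let $o_u^j$ be the probability that supplier $u$ receives an order at level $j$. Then

$$\sum_{j,u}\varphi_jo_u^j+\sum_j(1+\varepsilon)^jy^j(G)\le N,\qquad y^{\rm fr}(G)\le\alpha N,\qquad y_v^j\le\sum_{u\text{ offers }v}o_u^j.\tag{11}$$

For $j<J$, call $u$ *$j$-heavy* if $o_u^j\ge\beta_j/s$. If $v$ has a $j$-heavy supplier, put $\nu_v^j=(1-\omega)y_v^j$ and $\mu_v^j=0$. Otherwise put $\nu_v^j=0$ and $\mu_v^j=(1-\omega)y_v^j$. By (11), $\mu_v^j\le\beta_j$. Finally, set $\nu^{\rm fr}=y^{\rm fr}+y^J+\omega\sum_{j<J}y^j$, so that

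$$y=\nu^{\rm fr}+\sum_{j<J}\nu^j+\sum_{j<J}\mu^j.$$

**Step 2: A random purchase.** We make the following choices independently.

- Each element $v$ receives at most one tag: *free* with probability $\nu_v^{\rm fr}$, and $j$ with probability $\nu_v^j$. We open one order at level $j+1$ with each $j$-heavy supplier. An element with tag $j$ joins this order at one of its $j$-heavy suppliers.
- For each $j<J$, we sample the sets of Lemma 8 with parameters $\mu^j,\rho_j,\beta_j$. From every supplier $u\in C_{(1+2\varepsilon)\rho_j}$, we order $Q_u$ at level $j+1$.

Let $S$ consist of all ordered and free elements.

To bound its value, let $S'$ be the union of the tagged elements and of independent sets $Z_1$, one for each vector $\mu^j$. Write $\bar\mu_v=\sum_j\mu_v^j\le\varepsilon$ and $\bar\nu_v=y_v-\bar\mu_v$. The set $S'$ contains each $v$ independently with probability

$$1-e^{-\bar\mu_v}+\bar\nu_ve^{-\bar\mu_v}\ge y_ve^{-\bar\mu_v}\ge(1-\varepsilon)y_v.$$

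Replace the $J$ independent sets by the corresponding orders, one at a time. Each time, apply Lemma 8 to $g(\cdot\mid W_0)$, where $W_0$ is the union of all the other sets. By (6), a replacement loses at most a factor $1+\varepsilon/J$. Lemma 2 then gives

$$\mathbb E\,g(S)\ge e^{-\varepsilon}\,\mathbb E\,g(S')\ge(1-\varepsilon)e^{-\varepsilon}\hat g(y).\tag{12}$$

**Step 3: The cost.** Let $X$ be the total cost of the orders and $Y$ the number of free elements. We bound three contributions to $\mathbb EX$.

- The fee at a $j$-heavy supplier is $\varphi_{j+1}\le\varepsilon\varphi_jo_u^j$. By (11), these fees total at most $\varepsilon N$.
- The other fees have expected total at most $\sum_{j<J}sN\cdot2\rho_j\varphi_{j+1}=\varepsilon N$.
- The expected number of times $v$ is bought at level $j+1$ is $\nu_v^j+(1+2\varepsilon)\frac sp\mu_v^j$, which is at most $(1+2\varepsilon)\frac sp(1-\omega)y_v^j$.

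Together with (11), these bounds give $\mathbb EX\le\Lambda N$. By (11) and the choice of $J$, we also have

$$\mathbb EY\le\alpha N+\varepsilon\alpha N+\omega N=\Big(1+\varepsilon+\frac1{2p}\Big)\alpha N\le\Lambda\alpha N.$$

The last step holds because $(1-\omega)s/p\ge1+1/p-2\omega\ge1+1/(2p)$.

Apart from a nonnegative constant, $X$ is a sum of independent variables in $[0,K]$. Hence $\operatorname{Var}X\le K\Lambda N$. Similarly, $\operatorname{Var}Y\le\Lambda\alpha N$.

**Step 4: Returning to the budget.** Fix an outcome. If $X\le N-K$, keep all orders. Otherwise place the orders on a circle of circumference $X$, as consecutive arcs whose lengths are their costs. Keep those whose arcs begin in a uniformly random window of length $N-K$. They cost at most $N$, and each order is kept with probability $(N-K)/X$. Also keep a uniformly random set of $\min\{Y,\lfloor\alpha N\rfloor\}$ free elements.

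The kept elements form a member of $\mathcal F$, so Lemma 2 gives

$$g(S)\le\max\Big\{1,\ \frac{X}{N-K},\ \frac{Y}{\alpha N-1}\Big\}\,\mathrm{OPT}.$$

By the bounds on means and variances, the expectation of this maximum is $\Lambda+O(\sqrt{K/(\alpha N)})$ at most, uniformly in $y$. For large $N$ we get $\mathbb E\,g(S)\le(\Lambda+\varepsilon)\mathrm{OPT}$. Comparing with (12) proves the lemma. ∎

**Theorem 3.** *For every $p\ge1$ and $0<\delta\le\frac14$, there are a $\frac{p+\delta}{p+1}$-roundable independence system $\mathcal F$, partition matroids $\mathcal L_1,\dots,\mathcal L_p$, a coverage function $g$, and a point $y$ in $\operatorname{conv}\mathcal F$ and in all $p$ matroid polytopes, such that every single element is feasible, $\hat g(y)>0$, and*

$$\max\{g(S):S\in\mathcal F\cap\mathcal L_1\cap\dots\cap\mathcal L_p\}\le16\,\delta\,\hat g(y).$$

*Proof.* Take $\alpha=2\delta$, so that $\omega=\delta/p$. As $\varepsilon\to0$, the ratio of Lemma 9 tends to

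$$\frac{p}{s(1-\omega)}>\frac{p(1+\omega)}{s}=\frac{p+\delta}{p+1}.$$

Choose $\varepsilon$ small enough, and then $N$ large enough, for $\mathcal F$ to have the required ratio.

For $l\in[p]$, let $\mathcal L_l$ allow at most one element offered by each supplier of class $l$. Let $g(S)$ count the suppliers of class 0 that offer an element of $S$. Single elements are clearly feasible.

Put $y_v=1/(3\Delta)$ for all $v$. This point lies in each matroid polytope. To see that it lies in $\operatorname{conv}\mathcal F$, choose $\lceil N/(3\Delta)\rceil$ suppliers of class 0 uniformly at random, and order all their elements at level 0. The cost is at most $2N/3+2\Delta\le N$, and each element is bought with probability at least $1/(3\Delta)$. Since $\operatorname{conv}\mathcal F$ is down-closed, it contains $y$. Moreover,

$$\hat g(y)\ge(1-e^{-1/3})N\ge N/4.$$

Now let $S$ satisfy all the constraints. It is covered by at most $N/\varphi_J\le\alpha N$ orders and at most $\alpha N$ free elements. An order from class 0 contributes at most 1 to $g(S)$. An order from any other class contains at most one element of $S$. Therefore $g(S)\le2\alpha N\le16\delta\,\hat g(y)$. ∎

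**Corollary 1.** *Fix $p,d\ge0$, $k\ge1$ and $\gamma\in(0,1]$. Consider all instances of (1) with a $\gamma$-roundable pair $(\mathcal F,P)$, feasible single elements, and a nonnegative monotone $k$-submodular objective. The ratio of the integral optimum to the fractional optimum is bounded away from zero over these instances if and only if $\gamma>p/(p+1)$.*

*Proof.* Sufficiency is Theorem 1. If $\gamma\le p/(p+1)$, then $p\ge1$, and we let $\delta\to0$ in Theorem 3. Use knapsacks with zero weights and the objective $f(\boldsymbol x)=g(U(\boldsymbol x))$, which is monotone and $k$-submodular by Lemma 1. ∎

**Corollary 2.** *For every $\varepsilon\in(0,1)$, there are two $(1-\varepsilon)$-roundable independence systems and a point $y\ne0$ in both convex hulls such that every common member has size at most $\varepsilon\,y(G)$.*

*Proof.* Choose $p$ with $p/(p+1)\ge1-\varepsilon$, and put $L=\lceil8(p+1)/\varepsilon^3\rceil$. Take $\mathcal F$ and $y$ from Theorem 3. Let $\mathcal F'$ allow at most $L$ elements offered by each supplier. The $\Delta$ sets $\mathbb Z_N\times\{i\}$ belong to $\mathcal F'$ and partition $G$, so $y\in\operatorname{conv}\mathcal F'$.

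To round $y'\in\operatorname{conv}\mathcal F'$, sample $R((1-\varepsilon/2)y')$. Keep an element if each of its suppliers offers fewer than $L$ other sampled elements. By Chebyshev's inequality, a sampled element is discarded with probability at most $4(p+1)/(\varepsilon^2L)\le\varepsilon/2$. This scheme is monotone, so Lemmas 2 and 4 show that $\mathcal F'$ is $(1-\varepsilon)$-roundable.

A member of $\mathcal F\cap\mathcal F'$ has at most $(L+1)\alpha N$ elements, whereas $y(G)=N/3$. It remains to take $\alpha=2\delta\le\varepsilon/(3(L+1))$. ∎

## 5 Discussion

A rounding ratio $\gamma$ is guaranteed to survive $p$ added matroids exactly when $\gamma>p/(p+1)$. The threshold does not depend on the number of labels or on the fixed number of knapsacks.

Theorem 1 cannot be obtained by first building a monotone contention resolution scheme for $\mathcal F$. The systems of Theorem 3 for $p+1$ matroids satisfy the hypothesis of Theorem 1 for $p$ matroids, with $\delta\ge1/(p+2)$. If they had monotone schemes with parameters bounded away from zero, Lemma 4 would contradict Theorem 3.

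Our results have three limits. Theorem 3 is an integrality gap and does not assert hardness of approximation. The constants of Theorem 1 are weaker than those of specialized methods when $\mathcal F$ is itself a matroid or a knapsack. Non-monotone objectives with $k=1$ are not covered.

For fixed $p\ge1$ and $d$, the worst ratio just above the threshold lies between $\Omega(\delta^2)$ and $O(\delta)$. Its exact order remains open.
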